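# Conservative chi-square calibration of regularized Hotelling's $T_n^2$ for symmetric data in high effective dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

We compare the tails of a positive semidefinite quadratic form in Rademacher variables and in Gaussian variables. Let $r$ be the effective dimension of the form and $p$ its Gaussian tail probability, and fix $\alpha_0<1/2$. For $e^{-cr}\le p\le\alpha_0$, we prove that the Rademacher tail is at most $p$, with no multiplicative constant, and we find the exact order of the gap. For every form and every $p\le\alpha_0$, the comparison holds with a factor that tends to one as $r+\log(1/p)\to\infty$. For symmetric data, weighted chi-square critical values for the regularized Hotelling statistic are therefore conservative in finite samples, at levels between $e^{-cr}$ and $\alpha_0$. No moments are needed, and the penalty may be estimated by any sign-invariant rule. The constants depend only on $\alpha_0$ but are not explicit.

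*Keywords:* Effective dimension, high dimension, Hotelling statistics, quadratic forms, Rademacher–Gaussian comparison, regularized covariance matrix, self-normalization

## 1. Introduction

When the number of variables is comparable to the sample size, Hotelling's statistic is computed with a shrunken covariance matrix (see Chen et al. (2011) [5] and Li et al. (2020) [16]). Its critical values come from Gaussian or asymptotic theory, and one would like to know whether they remain valid for a given sample size and heavy-tailed data. Efron (1969) [8] and Eaton and Efron (1970) [7] argued that normal-theory tests tend to be conservative when the data are merely symmetric. The general inequalities that support this view lose a constant factor in the level. We show that nothing is lost when the effective dimension is high.

Let $Z_1,\dots,Z_n$ be random vectors in $\mathbb R^q$. We call the sample *symmetric* if $(\pm Z_1,\dots,\pm Z_n)$ has the same law for every choice of signs. Put
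$$S_n^2=\frac1n\sum_{i=1}^nZ_iZ_i',\qquad \Sigma_n^2=\rho_1I_q+\rho_2S_n^2,\qquad T_n^2(\rho_1,\rho_2)=n\bar Z_n'\Sigma_n^{-2}\bar Z_n .$$
Here $\rho_1,\rho_2\ge0$ are not both zero, and the Moore–Penrose inverse is used if needed. Let $\varepsilon$ and $g$ be vectors of $n$ independent Rademacher and standard Gaussian variables. Given the matrices $Z_iZ_i'$, the statistic of a symmetric sample has the law of
$$Q=\varepsilon'A\varepsilon,\qquad\text{where } A_{ij}=n^{-1}Z_i'\Sigma_n^{-2}Z_j. \tag{1}$$
Its Gaussian counterpart is the weighted chi-square variable $G=g'Ag$.

Issouani, Bertail and Gautherat (2024) [12] bound the tail of $T_n^2$ through the inequality $\mathbb P(Q\ge t)\le3824\,\mathbb P(G\ge t)$, and suggest that the right constant is $2e^3/9$. We study this comparison in terms of the effective dimension
$$r=\operatorname{tr}(A^2)/\|A\|^2,$$
where $\|A\|$ is the operator norm. Our main result is that
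$$\mathbb P(Q\ge t)\le\mathbb P(G\ge t) \tag{2}$$
whenever the right-hand side lies between $e^{-cr}$ and a fixed $\alpha_0<1/2$. Nothing else is assumed about the eigenvalues or eigenvectors of $A$. A limit theorem alone cannot give (2), because the two sides can be arbitrarily close. The effect of the atoms of $Q$ has to be shown smaller than this gap.

Section 2 reviews known bounds and states our results for a fixed matrix. Section 3 applies them to estimated penalties. The proofs are in Section 4.

## 2. Oracle tail bounds for regularized Hotelling's $T_n^2$

In this section $A\ne0$ is any deterministic positive semidefinite $n\times n$ matrix, and $p=\mathbb P(G\ge t)$. Equivalently, $Q=\|\sum\varepsilon_iv_i\|^2$ and $G=\|\sum g_iv_i\|^2$ for arbitrary vectors $v_i$ in a Hilbert space.

### 2.1. Known bounds

When $A$ is an orthogonal projection, Pinelis (1994) [20] proved that $\mathbb P(Q\ge t)\le(2e^3/9)p$. In rank one, Bentkus and Dzindzalieva (2015) [2] found the best constant, $3.178\ldots$, and Pinelis (2012) [21] obtained the factor $1+O(1/\sqrt{\log(1/p)})$. For general $A$, the constant $3824$ is due to Chasapis, Liu and Tkocz (2022) [4].

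Theorem 2 of [12] combines this last result with an inequality of Laurent and Massart (2000) [14]. It is our starting point. The other bounds in [12] concern thresholds above $n$, which $T_n^2(\rho,1)$ never exceeds.

A second line of work concerns approximation. Bentkus and Götze (1997) [3] and Götze and Zaitsev (2014) [11] obtained errors of order $1/n$ for quadratic forms of i.i.d. sums. Fang, Liu and Shao (2023) [9] obtained relative errors. For Hotelling's statistic in fixed dimension and without symmetry, see Liu and Shao (2013) [18], Liu et al. (2026) [17] and Jing et al. (2026) [13]. The constants in these results depend on the dimension or on the spectrum, and they do not give (2) uniformly in $A$.

### 2.2. An exact bound in high effective dimension

Define
$$\Delta(p)=\min\Big\{1,\ \frac{\sum_iA_{ii}^2}{\operatorname{tr}(A^2)}\log\frac1p\Big\}.$$

**Theorem 1.** *Let $0<\alpha_0<1/2$. There are $c,C>0$, depending only on $\alpha_0$, such that for any $n$, any positive semidefinite $A\neq0$ and any $t$ with $e^{-cr}\le p\le\alpha_0$,*
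$$c\,\Delta(p)\,p\ \le\ \mathbb P(G\ge t)-\mathbb P(Q\ge t)\ \le\ C\,\Delta(p)\,p .$$
*In particular, (2) holds.*

**Remark:** In this range, the relative error of the weighted chi-square approximation tends to zero if and only if $\Delta(p)$ does. For a projection of rank $q$ with constant diagonal, the relative error has exact order $\min\{1,(q/n)\log(1/p)\}$, with constants free of $q$.

**Remark:** Restrictions on both $p$ and $r$ are necessary. For $A=I_n$ and $t=n$, we have $\mathbb P(Q\ge t)=1$ while $p\to1/2$. For $Q=(\varepsilon_1+\varepsilon_2)^2/2$ and $t=2$, we have $\mathbb P(Q\ge t)=1/2$ while $p=0.157\ldots$

### 2.3. Bounds for any dimension and arbitrarily small levels

Put
$$\eta(p)=\sqrt{\frac{\log d}{d}},\qquad d=r+\log\frac1p .$$

**Theorem 2.** *Let $0<\alpha_0<1/2$. There is $C>0$, depending only on $\alpha_0$, such that for any $n$, any positive semidefinite $A\neq0$ and any $t$ with $p\le\alpha_0$,*
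$$\mathbb P(Q\ge t)\le\big(1+C\eta(p)\big)\,p\qquad\text{and}\qquad\mathbb P\big(Q\ge t+C\eta(p)\|A\|\big)\le p. \tag{3}$$
*If moreover $r^2\ge Cn\log(2n)$, then (2) holds for all $p\le\alpha_0$.*

The first inequality extends the asymptotically Gaussian bound of [21] to vector coefficients, uniformly in the dimension, with an extra factor $\sqrt{\log d}$ in the rate. It also settles the question of [12] in high effective dimension.

**Corollary 1.** *The supremum of $\mathbb P(Q\ge t)/\mathbb P(G\ge t)$, over all $t$ and all positive semidefinite $A$ with $r\ge r_0$, tends to $2$ as $r_0\to\infty$.*

Indeed, $A=I_n$ gives the lower bound. For the upper bound, use (3) if $p\le\alpha_0$ and the trivial bound $1/\alpha_0$ otherwise, then let $\alpha_0\uparrow1/2$.

**Remark:** We do not determine the best constant for small $r$. Nor do we decide whether (2) holds for all $p\le\alpha_0$ as soon as $r$ exceeds a constant. Theorem 1 is proved by compactness, so it gives no numerical value of $c$.

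## 3. Inequality with estimated parameters

Let $\mathcal F$ be the $\sigma$-field generated by $Z_1Z_1',\dots,Z_nZ_n'$. Let $\hat\rho_1,\hat\rho_2\ge0$ be $\mathcal F$-measurable and not both zero. This includes the estimators of Ledoit and Wolf (2004) [15] used in [12].

Define $A$ by (1) with these parameters. Its nonzero eigenvalues are $\omega_j=\lambda_j/(\hat\rho_1+\hat\rho_2\lambda_j)$, where the $\lambda_j$ are the nonzero eigenvalues of $S_n^2$. In the notation of [12], $\|A\|=\Theta_\infty$ and $r=\Theta_2^2/\Theta_\infty^2$. Let $t_\alpha$ be the upper $\alpha$-quantile of $\sum\omega_jg_j^2$, computed with the observed weights.

**Theorem 3.** *Assume that the sample is symmetric and that $S_n^2\ne0$ almost surely. Let $0<\alpha\le\alpha_0<1/2$ and $T_n^2=T_n^2(\hat\rho_1,\hat\rho_2)$. Without any moment assumption, for any $n$ and $q$, the following hold almost surely, with the constants of Theorems 1 and 2.*

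*(i) On the event where $\log(1/\alpha)\le cr$ or $r^2\ge Cn\log(2n)$,*
$$\mathbb P(T_n^2\ge t_\alpha\mid\mathcal F)\le\alpha .$$
*In the first case, the difference between the two sides lies between $c\Delta(\alpha)\alpha$ and $C\Delta(\alpha)\alpha$.*

*(ii) In all cases,*
$$\mathbb P(T_n^2\ge t_\alpha\mid\mathcal F)\le(1+C\eta(\alpha))\alpha,\qquad\mathbb P\big(T_n^2\ge t_\alpha+C\eta(\alpha)\Theta_\infty\mid\mathcal F\big)\le\alpha .$$

**Remark:** The conditions in (i) involve only observed eigenvalues. If $\hat\rho_1,\hat\rho_2>0$, then $r\ge\frac14\#\{j:\lambda_j\ge\hat\rho_1/\hat\rho_2\}$. So when this count is of order $n$ and $n$ is large, the test is conservative at every level $\alpha\le\alpha_0$. The theorem also applies to $Z_i=X_i-Y_i$, for two independent samples of size $n$ from a common, arbitrary nonatomic law.

## 4. Appendix

The proof of Theorem 1 inverts the Laplace transform of $Q$ along a vertical line. The hard part is to bound this transform at high frequencies, uniformly in $A$. We first show that the exponentially tilted law of $\varepsilon$ still contains a fixed proportion of independent fair signs. We then use a paving theorem to find, at each frequency, submatrices of $A$ that produce cancellation.

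Several ingredients are classical. Gaussian linearization of a tilted spin measure is used, for instance, by Bauerschmidt and Bodineau (2019) [1]. The differencing step in Lemma 4 goes back to Götze (1979) [10]. The product inequality for characteristic functions, and its use in Lemma 5, are ideas of Bentkus and Götze [3]. Theorem 2 uses the moment comparison of Eaton (1970) [6] and Pinelis [20], together with an exchangeable pair in the sense of Stein (1986) [23].

**Notation.** By scaling, $\|A\|=1$. The eigenvalues of $A$ are $1=\omega_1\ge\omega_2\ge\dots\ge0$, so $r=\sum\omega_j^2$ and $(A^2)_{ii}\le A_{ii}\le1$. Put
$$\delta^2=\sum_iA_{ii}^2,\qquad L=\log(1/p),\qquad y=t-\operatorname{tr}A .$$
For $\operatorname{Re}\zeta<1/2$, put
$$M(\zeta)=\mathbb Ee^{\zeta G}=\prod_j(1-2\zeta\omega_j)^{-1/2},\qquad M_\varepsilon(\zeta)=\mathbb Ee^{\zeta Q},\qquad R=M_\varepsilon/M .$$
We write $\|\cdot\|_F$ for the Frobenius norm and $A_{IJ}$ for a submatrix. The constants $c,C$ may change from line to line. They are absolute in the lemmas, and may depend on $\alpha_0$ elsewhere.

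We use three published results.

**(F1)** (Laurent and Massart [14], Lemma 1.) For $u>0$, $\mathbb P(G\ge\operatorname{tr}A+2\sqrt{ru}+2u)\le e^{-u}$. Hence $y\le2\sqrt{rL}+2L$.

**(F2)** (Talagrand (1996) [24].) If $X$ has independent coordinates in $[-2,2]$ and $F\ge0$ is convex and $1$-Lipschitz, then $\mathbb P\big(|F(X)-(\mathbb EF(X)^2)^{1/2}|>u\big)\le Ce^{-cu^2}$.

**(F3)** (Marcus, Spielman and Srivastava (2015) [19], Corollary 1.5.) If $\sum u_iu_i'=I$ and $\|u_i\|^2\le1/k$, the indices can be split into $k$ classes $P$, possibly empty, with $\|\sum_{i\in P}u_iu_i'\|\le4/k$.

By adding short vectors, (F3) also holds when $\sum u_iu_i'\preceq I$. Since $A$ is the Gram matrix of such vectors, any set of indices with $A_{ii}\le1/k$ splits into $k$ classes with $\|A_{PP}\|\le4/k$.

### 4.1. Laplace transforms

Let $\ell(w)=w^2/2-\log\cosh w$. Since $\ell''=\tanh^2$, the function $\ell$ is convex and $c\min(w^4,w^2)\le\ell(w)\le w^4/12$.

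**Lemma 1.** *For $0\le z<1/2$,*
$$\exp\big(-z^2\delta^2/(1-2z)^2\big)\le R(z)\le\exp(-z^2\delta^2), \tag{4}$$
$$\mathbb E\exp\Big(zQ+\sum_i\ell\big(2z(A\varepsilon)_i\big)\Big)\le M(z). \tag{5}$$

*Proof.* For $0\le a\le1$ and real $b$,
$$\mathbb Ee^{z(a\varepsilon_1^2+2b\varepsilon_1)}\le e^{za+2z^2b^2}\le e^{za}\sqrt{1-2za}\;\mathbb Ee^{z(ag_1^2+2bg_1)},$$
and $e^{za}\sqrt{1-2za}\le e^{-z^2a^2}$. Replacing the coordinates one at a time gives the upper bound in (4).

Let $\gamma=N(0,2zA)$, so that $e^{zx'Ax}=\int e^{w'x}\gamma(dw)$ and $M(z)=\int e^{\|w\|^2/2}\gamma(dw)$. Then $R(z)=\mathbb E\exp(-\sum\ell(w_i))$ for $w\sim N(0,2zA(I-2zA)^{-1})$. Here $\operatorname{Var}w_i\le2zA_{ii}/(1-2z)$, so Jensen's inequality gives the lower bound.

Finally, by the Gaussian shift formula,
$$M(z)=\int e^{\sum\ell(w_i)}\,\mathbb Ee^{w'\varepsilon}\,\gamma(dw)=\mathbb E\Big[e^{zQ}\int e^{\sum\ell(w_i+2z(A\varepsilon)_i)}\gamma(dw)\Big].$$
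Jensen's inequality in $w$ gives (5). $\square$

For $S\subset\{1,\dots,n\}$, let $\varepsilon_S$ agree with $\varepsilon$ on $S$ and vanish elsewhere. Put
$$\Psi_S(s)=\sup_{l\in\mathbb R^n}\big|\mathbb E\exp(is\,\varepsilon_S'A\varepsilon_S+il'\varepsilon_S)\big| .$$
This is even in $s$ and, by conditioning, nonincreasing in $S$. Let $\kappa=1/20$ and $\tau=\kappa^2/4$. Define $D(s)=\mathbb E\Psi_S(s)$, where $S$ contains each index independently with probability $2\tau$.

**Lemma 2.** *Let $0\le z\le1/8$ and $\zeta=z+is$. For $F=M$ or $F=M_\varepsilon$,*
$$|F(z+is)|\le M(z)D(s),\qquad|F(z+is)F(z+i\tilde s)|\le M(z)^2D(s-\tilde s). \tag{6}$$
*Moreover,*
$$|M(\zeta)-M_\varepsilon(\zeta)|\le C\delta^2|\zeta|^2(1+|\zeta|)^2M(z)D(s). \tag{7}$$

*Proof.* **A decomposition of the tilted law.** Let $X$ have independent coordinates, each Rademacher or standard Gaussian. For $h\in\mathbb R^n$, put
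$$M(z,h)=\mathbb Ee^{zG+h'g},\qquad\nu(dx)=e^{zx'Ax+h'x}\,\mathbb P(X\in dx)/M(z,h).$$
Linearize with $w\sim N(h,2zA)$. This writes $\nu$ as a mixture of the product measures
$$\bigotimes_i\nu_{i,w_i},\qquad\nu_{i,w}(dx)=e^{wx-w^2/2}\,\mathbb P(X_i\in dx).$$
The mixing measure $e^{\|w\|^2/2}N(h,2zA)(dw)/M(z,h)$ is a probability.

Each factor has the form
$$\nu_{i,w}=\kappa\,\nu^{(1)}*\mathcal L(\varepsilon_1)+(1-\kappa)\,\nu^{(2)},$$
where $\nu^{(1)},\nu^{(2)}$ are positive measures of mass at most one. There are three cases.

- If $X_i$ is Rademacher and $|w|\le1$, both atoms have mass at least $e^{-3/2}/2$ and the total mass is at most one. Take for $\nu^{(1)}$ the unit mass at $0$.
- If $X_i$ is Rademacher and $|w|>1$, the total mass is $e^{-\ell(w)}\le e^{-\ell(1)}<0.94$. Take $\nu^{(1)}=0$.
- If $X_i$ is Gaussian, $\nu_{i,w}=N(w,1)$ has density above $\kappa/4$ on $[w-2,w+2]$. Take $\nu^{(1)}$ uniform on $[w-1,w+1]$.

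Expanding the product, we obtain
$$\nu=\sum_S\kappa^{|S|}(1-\kappa)^{n-|S|}\,\nu_S*\mathcal L(\varepsilon_S), \tag{8}$$
with positive measures $\nu_S$ of mass at most one. Since $\kappa\ge2\tau$, it follows that for every $l$,
$$\Big|\int e^{isx'Ax+il'x}\,\nu(dx)\Big|\le D(s). \tag{9}$$
This proves the first inequality in (6).

**The product inequality.** Take $h=0$ and integrate $\exp(isx'Ax-i\tilde s\tilde x'A\tilde x)$ against $\nu\otimes\nu$, using (8) for both factors. Denote the two sets by $S,\tilde S$ and the two sign vectors by $\varepsilon,\tilde\varepsilon$. Let $S^*=\{i\in S\cap\tilde S:\varepsilon_i=\tilde\varepsilon_i\}$.

Condition on the sets, the shifts and all signs outside $S^*$. The common signs on $S^*$ remain independent and fair. The phase equals $(s-\tilde s)\varepsilon_{S^*}'A\varepsilon_{S^*}$ plus an affine function of $\varepsilon_{S^*}$. The conditional expectation therefore has modulus at most $\Psi_{S^*}(s-\tilde s)$. Each index lies in $S^*$ independently with probability $\kappa^2/2=2\tau$, which gives the second inequality.

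**The difference.** Replace the coordinates one at a time. At step $i$, let $X_i=0$, the other coordinates being Rademacher or Gaussian. Let $a=A_{ii}$. We may assume $a>0$, since otherwise the $i$-th row vanishes. The increment is $\mathbb E\Phi(g_1)-\mathbb E\Phi(\varepsilon_1)$ for the entire function
$$\Phi(\xi)=e^{\zeta a\xi^2}\,\mathbb E\exp\big(\zeta X'AX+2\zeta\xi\,(Ae_i)'X\big).$$
Let $\xi_0$ be real and $|\xi-\xi_0|=\varrho$, where $\varrho^{-2}=a|\zeta|(1+|\zeta|)$. The real part $h$ of $2\zeta\xi Ae_i$ satisfies $\|h\|^2\le8z^2\xi_0^2+8$, because $\|Ae_i\|^2\le a$. Also $\operatorname{Re}(\zeta a\xi^2)\le z\xi_0^2+2|\xi_0|+1$.

Apply (9) to the other $n-1$ coordinates. Their normalizing constant is at most $M(z)e^{2\|h\|^2/3}$, and their function $D$ is $\mathbb E[\Psi_S\mid i\notin S]\le2D$. Thus $|\Phi(\xi)|\le CM(z)D(s)e^{\xi_0^2/4}$. Cauchy's formula gives
$$|\Phi^{(4)}(\xi_0)|\le C\varrho^{-4}M(z)D(s)e^{\xi_0^2/4}.$$
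The first three moments of $g_1$ and $\varepsilon_1$ agree. By Taylor's formula, the increment has modulus at most $C\varrho^{-4}M(z)D(s)$. Summing over $i$ gives (7). $\square$

### 4.2. Decay at high frequencies

In this subsection $\xi$ has independent symmetric coordinates in $\{-1,0,1\}$, with $\mathbb P(\xi_j\ne0)=\tau$. The sine of a vector is taken coordinatewise.

**Lemma 3.** *There are $h_0\in(0,1]$ and $c_1,C>0$ such that, for any real matrix $H$ with $\|H\|\le h_0$ and any vector $u$,*
$$\mathbb E\exp\big(-\tau\|\sin(u+H\xi)\|^2\big)\le C\exp(-c_1\|H\|_F^2).$$

*Proof.* Let $Y=H(\xi-\tilde\xi)$, where $\tilde\xi$ is an independent copy of $\xi$. Since $\sin^2(a-b)\le2\sin^2a+2\sin^2b$, the square of the left-hand side is at most $\mathbb E\exp(-\frac\tau2\|\sin Y\|^2)$.

Let $F_1=\|Y\|$, and let $F_2$ be the Euclidean distance from $Y$ to the cube $\{\|x\|_\infty\le1/2\}$. Both are convex and $1$-Lipschitz in $\xi-\tilde\xi$. Keeping only the coordinates with $|Y_i|\le1$ gives $\|\sin Y\|\ge(F_1-2F_2)/2$. Moreover,
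$$\mathbb EF_1^2=2\tau\|H\|_F^2,\qquad\mathbb EF_2^2\le\sum_i\mathbb EY_i^4\le Ch_0^2\|H\|_F^2 .$$
Choose $h_0$ so that $\mathbb EF_2^2\le\mathbb EF_1^2/64$. By (F2), $\|\sin Y\|\ge c\|H\|_F$ outside an event of probability $Ce^{-c\|H\|_F^2}$. $\square$

**Lemma 4.** *Let $\Omega=h_0r/(256\delta^2)$, and assume $\Omega\ge1$ and $r\ge C$. Then*
$$D(s)\le Ce^{-crs^2}\quad(|s|\le1),\qquad D(s)\le\big(2\min\{|s|,\Omega/|s|\}\big)^{-cr}\quad(1\le|s|\le\Omega).$$

*Proof.* **Differencing.** Let $I,J$ be disjoint sets of indices and $H=4sA_{IJ}$. In $\Psi_{S\cap(I\cup J)}$, the only term of the phase that couples $I$ and $J$ is $2s\,\varepsilon_{S\cap I}'A\varepsilon_{S\cap J}$. The Cauchy–Schwarz inequality in $\varepsilon_{S\cap I}$ gives
$$\Psi_S(s)^2\le\mathbb E\prod_{i\in S\cap I}\big|\cos\big(2s(A(\varepsilon_{S\cap J}-\tilde\varepsilon_{S\cap J}))_i\big)\big| .$$
Average over $S$ and use $|\cos a|\le1-\frac12\sin^2a$. We get
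$$D(s)^2\le\mathbb E\exp(-\tau\|\sin H\xi\|^2). \tag{10}$$

**Choice of $I$ and $J$.** The rows with $A_{ii}>8\delta^2/r$ have total squared norm at most the sum of their diagonal entries, which is at most $r/8$. Delete these rows, the corresponding columns and the diagonal. Since $\delta^2\le r/256$, the remaining squared Frobenius norm is at least $r/2$. A random bipartition then gives disjoint sets $I^*,J^*$ with
$$\|A_{I^*J^*}\|_F^2\ge r/8,\qquad A_{ii}\le8\delta^2/r\ \text{ on }I^*\cup J^* .$$

Let $\bar s=\max(|s|,1)$ and $N=\min(\bar s,\Omega/\bar s)$. Fix a power of two $K\ge4$ with $1/(K-1)\le c_1/8$. Let $m\ge0$ be the largest integer with $K^m\le N$, and let $k$ be the power of two in $[16\bar s/h_0,32\bar s/h_0)$. Then
$$kK^{-m}\ge16,\qquad kK^m\le r/(8\delta^2).$$
So, for each $0\le a\le m$, we may use (F3) to split $I^*$ into $kK^{-a}$ classes and $J^*$ into $kK^a$ classes.

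From each of these partitions, choose one class uniformly and independently. Remove the indices that were chosen more than once. This yields disjoint sets $I_0,\dots,I_m\subset I^*$ and $J_0,\dots,J_m\subset J^*$. An index of $I^*$ lies in $I_a$ with probability between $K^a/(2k)$ and $K^a/k$. The same holds for $J_b$, with $K^{-b}$ in place of $K^a$.

Put $I=\bigcup I_a$, $J=\bigcup J_b$ and $H_{ab}=4sA_{I_aJ_b}$. Positive semidefiniteness gives $\|A_{I_aJ_b}\|^2\le\|A_{I_aI_a}\|\|A_{J_bJ_b}\|$. Hence
$$\|H_{ab}\|\le h_0K^{(a-b)/2},\qquad\tfrac14K^{a-b}\Lambda\le\mathbb E\|H_{ab}\|_F^2\le K^{a-b}\Lambda,$$
where $\Lambda=16s^2\|A_{I^*J^*}\|_F^2/k^2\ge cr\min(s^2,1)$.

Write $H=H^-+H^+$, where $H^+$ consists of the blocks with $a<b$. Summing along block diagonals, $\|H^+\|\le1$ and $\mathbb E\|H^+\|_F^2\le(m+1)\Lambda/(K-1)$. We can therefore fix a realization of the sets for which
$$c_1\sum_a\|H_{aa}\|_F^2-\|H^+\|_F^2\ge c_1(m+1)\Lambda/8. \tag{11}$$

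**Conclusion.** We have $\|\sin H^-\xi\|^2\le2\|\sin H\xi\|^2+2\|H^+\xi\|^2$. By (10) and the Cauchy–Schwarz inequality,
$$D(s)^4\le\mathbb Ee^{-\tau\|\sin H^-\xi\|^2}\ \mathbb Ee^{2\tau\|H^+\xi\|^2}.$$
Gaussian linearization bounds the second factor by $\det(I-4\tau (H^+)'H^+)^{-1/2}\le e^{\|H^+\|_F^2}$. In the first factor, the $a$-th block of $H^-\xi$ involves only $\xi_{J_0},\dots,\xi_{J_a}$. Integrate out $\xi_{J_m},\xi_{J_{m-1}},\dots$ in this order, applying Lemma 3 each time. With (11), we obtain
$$D(s)^4\le\big(Ce^{-c_1\Lambda/8}\big)^{m+1}.$$
If $|s|\le1$, then $m=0$ and the first claim follows. If $|s|\ge1$ and $r\ge C$, the bound is at most $e^{-cr(m+1)}$. Since $2N\le K^{2(m+1)}$, the second claim follows. $\square$

**Lemma 5.** *Under the assumptions of Lemma 4, let $0\le z\le1/8$ and $f(s)=|F(z+is)|/M(z)$, where $F=M$ or $F=M_\varepsilon$. Then*
$$\int_{\sqrt\Omega}^\infty f(s)s^{-2}\,ds\le C\Omega^{-2}.$$

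*Proof.* We may assume that the exponent $cr$ in Lemma 4 is at least $8$. For $N\in\{1,2,4,\dots\}$ with $N\le\sqrt\Omega$, put
$$E_N=\{s\ge\sqrt\Omega:\ f(s)>(2N)^{-4}\}.$$
By (6) and Lemma 4, every point of $E_N$ exceeds $\Omega/N$, and no two points of $E_N$ are at a distance in $[N,\Omega/N]$. So $E_N$ meets each interval $[j\Omega/N,(j+1)\Omega/N]$ in a set of measure at most $N$. This gives $\int_{E_N}s^{-2}ds\le2N^3/\Omega^2$.

Now $f\le1$ on $E_1$, $f\le N^{-4}$ on $E_N\setminus E_{N/2}$, and $f\le\Omega^{-2}$ outside the largest $E_N$. Summing these contributions proves the lemma. $\square$

### 4.3. Proof of Theorem 1

When $y>0$, define the saddle point $z\in(0,1/2)$ by $\sum\mu_j=t$, where $\mu_j=\omega_j/(1-2z\omega_j)$. Then
$$y=2z\sum_j\omega_j\mu_j .\tag{12}$$
Put $v^2=2\sum\mu_j^2$ and $E_0=M(z)e^{-zt}$. Under the tilt $e^{zG}/M(z)$, the variable $G$ has the law of $\sum\mu_jg_j^2$, with mean $t$ and variance $v^2$. By (4) and Markov's inequality,
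$$\mathbb P(Q\ge t)\le E_0e^{-z^2\delta^2}. \tag{13}$$

Suppose that the theorem fails. Then there is a sequence of pairs $(A,t)$ with $p\le\alpha_0$ and $L/r\to0$, along which
$$\frac{p-\mathbb P(Q\ge t)}{\Delta(p)\,p} \tag{14}$$
leaves every compact subset of $(0,\infty)$. We will find a subsequence along which (14) stays in such a set.

**Gaussian estimates.** Since $L\ge\log2$, we have $r\to\infty$, so $(G-\operatorname{tr}A)/\sqrt{2r}$ is asymptotically standard normal. Thus $\liminf y/\sqrt r>0$. Also $y=o(r)$ by (F1). By (12),
$$z\to0,\qquad v^2\sim2r,\qquad x:=zv\sim y/\sqrt{2r}.$$
Put $b=z^2\delta^2$ and $\beta=\min(1,b)$. Pass to a subsequence along which $x\to x_\infty\in(0,\infty]$, and $b$ and $\delta^2/r$ have limits in $[0,\infty]$.

Let $\varphi(u)=M(z+iu/v)e^{-iut/v}/M(z)$. The central limit theorem gives $\varphi(u)\to e^{-u^2/2}$. Since $\mu_j\le2$ eventually, concavity of the logarithm gives
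$$|\varphi(u)|\le(1+16u^2/v^2)^{-v^2/32}\le(1+u^2/2)^{-1}.$$
Hence the density of $G$ at $t+w$ is at most $CE_0e^{-zw}/v$, and
$$p=\frac{E_0}{2\pi x}\int\frac{\varphi(u)}{1+iu/x}\,du\asymp\frac{E_0}x. \tag{15}$$
Also $-\log E_0=\int_0^zu(\log M)''(u)\,du\sim x^2/2$. So $L\asymp x^2$ and $\Delta(p)\asymp\beta$. It remains to prove that
$$p-\mathbb P(Q\ge t)\asymp\beta E_0/x. \tag{16}$$

**Case 1: $x\to\infty$ and $b\ge x$ along a subsequence.** By (13) and (15), $\mathbb P(Q\ge t)=o(p)$, and (16) holds.

**Case 2: $x_\infty<\infty$ and $\delta^2/r\to\varrho\in(0,1]$.** The variables $(Q-\operatorname{tr}A)/\sqrt{2r}$ are centered, with variance at most one. By (4), their Laplace transforms converge to $e^{(1-\varrho)\theta^2/2}$ for all $\theta\ge0$. They therefore converge in law to $N(0,1-\varrho)$. Since $x_\infty>0$, we get $\lim\mathbb P(Q\ge t)<\lim p$. As $\beta$ has a positive limit, (16) holds.

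**Case 3: otherwise.** Now $b\le x$ eventually and $\delta^2/r\to0$. Hence $\Omega\to\infty$ and
$$1/\Omega\le Cb/x^2\le C\beta/x .$$
Errors of size $o(E_0/\Omega)$ can thus be neglected in (16).

Let $h=r^{1/4}/\Omega$, and let $U$ be uniform on $[0,h]$ and independent of $\varepsilon$ and $g$. We have $zh=xh/v\le Cr^{-1/4}\to0$, and
$$\mathbb P(Q-U\ge t)\le\mathbb P(Q\ge t)\le\mathbb P(Q+U\ge t).$$
By the density bound, $|\mathbb P(G\pm U\ge t)-p|\le ChE_0/v=o(E_0/\Omega)$. So it suffices to prove (16), for both signs, with its left-hand side replaced by
$$\mathbb P(G\pm U\ge t)-\mathbb P(Q\pm U\ge t)=\frac1{2\pi}\int_{\mathbb R}\big(M(\zeta)-M_\varepsilon(\zeta)\big)\chi(\zeta)e^{-\zeta t}\frac{ds}\zeta. \tag{17}$$
Here $\zeta=z+is$ and $\chi(\zeta)=\mathbb Ee^{\pm\zeta U}$. The integral converges absolutely, since $|\chi(\zeta)|\le C\min\{1,1/(h|s|)\}$.

By Lemma 5, the range $|s|\ge\sqrt\Omega$ contributes at most
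$$CE_0/(h\Omega^2)=Cr^{-1/4}E_0/\Omega .$$
By (7) and Lemma 4, the range $1\le|s|\le\sqrt\Omega$ contributes at most
$$CE_0\delta^2\int_1^\infty s^3(2s)^{-cr}ds\le Cr2^{-cr}E_0/\Omega .$$
Both are negligible. The remaining part of (17) equals
$$\frac{\beta E_0}{2\pi x}\int_{-v}^v\frac{\varphi(u)\,W(iu)\,\chi(z+iu/v)}{1+iu/x}\,du,\qquad W(\theta)=\frac{1-R(z+\theta/v)}\beta. \tag{18}$$
Note that $z+\theta/v=z(1+\theta/x)$. By (6), (7) and Lemma 4,
$$|\varphi(u)W(iu)|\le C(1+u^2)e^{-cu^2}\qquad\text{for }|u|\le v .$$
Also $\chi(z+iu/v)$ is bounded and tends to $1$ for each $u$.

We now identify the limit of $W$. For $0\le\operatorname{Re}\zeta\le1/8$, we have $M(\operatorname{Re}\zeta)/|M(\zeta)|\le e^{Cr(\operatorname{Im}\zeta)^2}$. With (6) and (7), this shows that the holomorphic functions $W$ are eventually uniformly bounded on each compact subset of $\{\operatorname{Re}\theta>-x_\infty\}$. For real $\theta$ in this half-plane, (4) gives
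$$R(z+\theta/v)=\exp\big(-(1+o(1))\,b\,(1+\theta/x)^2\big).$$
If $x_\infty=\infty$, then $W(\theta)\to\lim(1-e^{-b})/\beta\in[1-e^{-1},1]$. If $x_\infty<\infty$, then $b\to0$ and $W(\theta)\to(1+\theta/x_\infty)^2$. By Vitali's theorem, the same limits hold on the imaginary axis.

By dominated convergence, the integral in (18) tends to a positive multiple of $\int e^{-u^2/2}du$ in the first situation. In the second, it tends to
$$\int e^{-u^2/2}(1+iu/x_\infty)\,du=\sqrt{2\pi}.$$
Both limits are positive and finite. This proves (16) and the theorem. $\square$

### 4.4. Proof of Theorem 2

We show that the overshoots of $Q$ and $G$ above $t$ both behave like exponential variables of rate $z$. A comparison of their third moments then becomes a comparison of tails.

**Lemma 6** (Eaton [6], Pinelis [20]). *For real $u$ and $j\in\{3,4\}$, $\mathbb E(Q-u)_+^j\le\mathbb E(G-u)_+^j$.*

*Proof.* As a function of one coordinate, $(x'Ax-u)_+^3$ is constant or has the form $F(\xi)=a((\xi-\xi_0)^2-b)_+^3$ with $a>0$. Direct differentiation shows that $F''$ is convex. Hence $w\mapsto F(\sqrt w)+F(-\sqrt w)$ is convex on $[0,\infty)$, and $\mathbb EF(\varepsilon_1)\le\mathbb EF(g_1)$ by Jensen's inequality. Replace the coordinates one at a time. The case $j=4$ follows by integrating in $u$. $\square$

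**Lemma 7.** *Let $X=\sum a_j(g_j^2-1)$ be a finite sum with $a_j\ge0$ and $2\sum a_j^2=1$. Its density $\psi$ satisfies $|\psi|+|\psi'|\le C$ on $[-1/8,\infty)$, and $\psi(0)\ge c$.*

*Proof.* For $u\ge-1/8$ we have $u+\sum a_j>0$. The contour in the inversion formula
$$\psi(u)=\frac1{2\pi i}\int e^{-\zeta u}\prod_je^{-\zeta a_j}(1-2\zeta a_j)^{-1/2}\,d\zeta$$
can therefore be moved to the rays $\arg\zeta=\pm\pi/3$. There, with $w=2|\zeta|a_j$, the $j$-th factor has modulus $\exp(-\frac14[w+\log(1-w+w^2)])$. The derivative of the bracket is $(w+w^2)/(1-w+w^2)\ge\min(w,1)$. So the integrand has modulus at most
$$\exp\big(|\zeta|/16-\min(|\zeta|^2,|\zeta|)/8\big),$$
which bounds $\psi$ and $\psi'$.

Since $\mathbb EX^4\le15$, both $\mathbb P(X>0)$ and $\mathbb P(X<0)$ are at least $(\mathbb E|X|)^2/4\ge1/60$. The distribution function $F$ of $X$ is log-concave by Prékopa's theorem [22], because $X$ is a convex function of $g$. Also $F(10)\ge0.99>59/60$. Hence
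$$\psi(0)\ge\frac{F(0)}{10}\log\frac{F(10)}{F(0)}\ge c. \qquad\square$$

*Proof of Theorem 2.* Let $c_0$ be the constant $c$ of Theorem 1. All the claims hold when $L\le c_0r$, so assume $r\le L/c_0$.

If $L$ is bounded by a constant, then so is $r$, and $\eta(p)$ is bounded below. The first inequality in (3) is then trivial. The second follows from Chebyshev's inequality, since $t\ge\operatorname{tr}A-2\sqrt r$ and $\operatorname{Var}Q\le2r$.

We may therefore assume that $L$ is large. Put $\theta=\sqrt{(\log L)/L}$, so that $\theta\le C\eta(p)$.

**Gaussian estimates.** Chebyshev's inequality for $\sum_{j\ge2}\omega_jg_j^2$ gives $p\ge\frac12\mathbb P(g_1^2\ge y+1+2\sqrt r)$. With (F1), this yields $L/2\le y\le CL$.

By (12), $y\le2zr/(1-2z)$, so $z\ge c$. Since $\omega_j\le\mu_j\le\mu_1\omega_j$ and $\mu_1\le y/(2z)$, we also get $c\sqrt L\le v\le CL$.

The density of $G$ at $t+u$ is $E_0v^{-1}e^{-zu}\psi(u/v)$, where $\psi$ is as in Lemma 7 with $a_j=\mu_j/v$. For $u\ge-2$ we have $\psi(u/v)=\psi(0)(1+O(|u|/v))$. Integrating, and using Lemma 6, we obtain
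$$E_0\le CLp,\qquad\frac{z^3}6\mathbb E(Q-t)_+^3\le(1+C\theta)p,\qquad\mathbb E(Q-t+2)_+^4\le Cp, \tag{19}$$
$$\mathbb P(G\ge t+u)\le(1-cu)p\qquad(0\le u\le1). \tag{20}$$
By (13) and (19),
$$z^2\delta^2\ge2\log L\quad\Longrightarrow\quad\mathbb P(Q\ge t)\le p. \tag{21}$$
To prove the first inequality in (3), we may thus assume $\delta^2\le C\log L$.

**A good event.** Let $Y=\varepsilon'A(I-2zA)\varepsilon=Q-2z\|A\varepsilon\|^2$. Apply the upper bound in (4), after scaling, to the positive semidefinite matrix $B=zA+\theta A(I-2zA)$. Since $I-2B=(I-2zA)(I-2\theta A)$, we get
$$\mathbb Ee^{zQ+\theta Y}\le M(z)M(\theta)\le M(z)\exp(\theta\operatorname{tr}A+2\theta^2r).$$
For a large constant $C_1$, let $\mathcal G$ be the event on which
$$Q\ge t,\qquad Y\le\operatorname{tr}A+C_1\theta L,\qquad\sum_i\ell(2z(A\varepsilon)_i)\le2\log L .$$
The preceding bound, (5) and Markov's inequality give
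$$\mathbb E\big[e^{z(Q-t)}1_{\{Q\ge t\}\setminus\mathcal G}\big]\le2E_0L^{-2}\le Cp/L. \tag{22}$$

Let $b_i=\sum_{j\ne i}A_{ij}\varepsilon_j$. The vector $(b_i)$ is at distance $\delta$ from $A\varepsilon$. So on $\mathcal G$,
$$\sum_i\min(b_i^4,b_i^2)\le C\log L,\qquad V:=\sum_{|b_i|\le1}b_i^2\ge(1-C\theta)\frac y{2z}.$$
On this event, the weights $\pi_i=b_i^21_{|b_i|\le1}/V$ sum to one and satisfy
$$\sum_i\pi_ib_i^2\le C\theta^2. \tag{23}$$

**A Stein inequality.** We have $Q-\operatorname{tr}A=\sum\varepsilon_ib_i$, and flipping $\varepsilon_i$ changes $Q$ by $-4\varepsilon_ib_i$. For a nondecreasing, locally Lipschitz $f$, it follows that
$$\mathbb E[(Q-\operatorname{tr}A)f(Q)]=2\,\mathbb E\sum_ib_i^2\int_0^1f'(Q-4u\varepsilon_ib_i)\,du .$$
All terms on the right are nonnegative. Hence
$$\frac zy\,\mathbb E[(Q-\operatorname{tr}A)f(Q)]\ge(1-C\theta)\,\mathbb E\Big[1_{\mathcal G}\sum_i\pi_i\inf_{|u|\le4|b_i|}f'(Q+u)\Big]. \tag{24}$$

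First take $f'=1_{[t-w,t+2w]}$ and $f(-\infty)=0$, where $C_2\theta\le w\le1$ and $C_2$ is large. By (19), the left-hand side of (24) is at most $Cwp$. By (23), the sum on the right is at least $1/2$ on $\mathcal G\cap\{Q\le t+w\}$. Enlarging $C$ to cover smaller $w$, we obtain
$$\mathbb P(\mathcal G\cap\{Q\le t+w\})\le Cwp\qquad(\theta\le w\le1). \tag{25}$$

Next take $f(t+u)=u_++zu_+^2/2+z^2u_+^3/6$, with $f'(t)=1$. Then
$$f'(t+u)-zf(t+u)=1_{u\ge0}-z^3u_+^3/6. \tag{26}$$
The function $f'$ is nondecreasing, and $f''\le f'/2$ on $(t,\infty)$. So on $\mathcal G$, the infimum in (24) is at least
$$f'(Q)\big(1-2|b_i|-1_{4|b_i|>Q-t}\big).$$
By (23), the sum in (24) is at least
$$f'(Q)\Big(1-C\theta-C\min\{1,\theta^2/(Q-t)^2\}\Big).$$

We bound the errors as follows.

- By (19), $\mathbb Ef'(Q)\le Cp$ and $(z/y)\mathbb E[(Q-t)f(Q)]\le Cp/L$.
- By (22), $\mathbb E[f'(Q)1_{\mathcal G^c}]\le Cp/L$.
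- Splitting $Q-t$ into dyadic ranges and using (25), $\mathbb E[1_{\mathcal G}f'(Q)\min\{1,\theta^2/(Q-t)^2\}]\le C\theta p$.

Since $Q-\operatorname{tr}A=y+(Q-t)$, inequality (24) becomes $\mathbb E[f'(Q)-zf(Q)]\le C\theta p$. By (26) and (19),
$$\mathbb P(Q\ge t)\le\frac{z^3}6\mathbb E(Q-t)_+^3+C\theta p\le(1+C\theta)p .$$
This is the first inequality in (3).

**The remaining claims.** Apply that inequality at $t+u$, where $u=C_3\eta(p)\le1$. Raising the threshold does not increase $\eta$, because $L$ is large. By (20),
$$\mathbb P(Q\ge t+u)\le(1+C\eta(p))(1-cu)p\le p$$
when $C_3=C/c$. This is the second inequality in (3).

Finally, suppose that $r^2\ge Cn\log(2n)$ with $C$ large. Then $L\ge c_0r$ is large. If $t>n$, then $\mathbb P(Q\ge t)=0$. Otherwise $L\le2y\le2n$, while
$$\delta^2\ge(\operatorname{tr}A)^2/n\ge r^2/n\ge C\log(2n).$$
So (21) applies and gives (2). $\square$

### 4.5. Proof of Theorem 3

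Let $\varepsilon$ be independent of the sample. By symmetry, $(\varepsilon_iZ_i)_i$ has the law of $(Z_i)_i$. This substitution leaves every $\mathcal F$-measurable quantity unchanged, including $\hat\rho_1$, $\hat\rho_2$, the $\omega_j$, the $A_{ii}$ and $t_\alpha$. It turns $T_n^2$ into $\varepsilon'A\varepsilon$. Apply Theorems 1 and 2 conditionally on the sample, with $t=t_\alpha$ and $p=\alpha$, and then condition on $\mathcal F$. $\square$

## References

[1] R. Bauerschmidt, T. Bodineau, A very simple proof of the LSI for high temperature spin systems, Journal of Functional Analysis 276 (2019) 2582–2588.

[2] V. Bentkus, D. Dzindzalieva, A tight Gaussian bound for weighted sums of Rademacher random variables, Bernoulli 21 (2015) 1231–1237.

[3] V. Bentkus, F. Götze, Uniform rates of convergence in the CLT for quadratic forms in multidimensional spaces, Probability Theory and Related Fields 109 (1997) 367–416.

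[4] G. Chasapis, R. Liu, T. Tkocz, Rademacher–Gaussian tail comparison for complex coefficients and related problems, Proceedings of the American Mathematical Society 150 (2022) 1339–1349.

[5] L. Chen, D. Paul, R. L. Prentice, P. Wang, A regularized Hotelling's $T^2$ test for pathway analysis in proteomic studies, Journal of the American Statistical Association 106 (2011) 1345–1360.

[6] M. L. Eaton, A note on symmetric Bernoulli random variables, The Annals of Mathematical Statistics 41 (1970) 1223–1226.

[7] M. L. Eaton, B. Efron, Hotelling's $T^2$ test under symmetry conditions, Journal of the American Statistical Association 65 (1970) 702–711.

[8] B. Efron, Student's $t$-test under symmetry conditions, Journal of the American Statistical Association 64 (1969) 1278–1302.

[9] X. Fang, S.-H. Liu, Q.-M. Shao, Cramér-type moderate deviation for quadratic forms with a fast rate, Bernoulli 29 (2023) 2466–2491.

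[10] F. Götze, Asymptotic expansions for bivariate von Mises functionals, Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete 50 (1979) 333–355.

[11] F. Götze, A. Yu. Zaitsev, Explicit rates of approximation in the CLT for quadratic forms, The Annals of Probability 42 (2014) 354–397.

[12] E. M. Issouani, P. Bertail, E. Gautherat, Exponential bounds for regularized Hotelling's $T^2$ statistic in high dimension, Journal of Multivariate Analysis (2024).

[13] B.-Y. Jing, Y. Liu, S. Wang, W. Zhou, A geometric proof of multivariate self-normalized moderate deviations via ridge regularization, arXiv:2611.05822 (2026).

[14] B. Laurent, P. Massart, Adaptive estimation of a quadratic functional by model selection, The Annals of Statistics 28 (2000) 1302–1338.

[15] O. Ledoit, M. Wolf, A well-conditioned estimator for large-dimensional covariance matrices, Journal of Multivariate Analysis 88 (2004) 365–411.

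[16] H. Li, A. Aue, D. Paul, J. Peng, P. Wang, An adaptable generalization of Hotelling's $T^2$ test in high dimension, The Annals of Statistics 48 (2020) 1815–1847.

[17] S.-H. Liu, Q.-M. Shao, H. Shi, J.-Y. Xu, Sharp moderate deviations and uniform Berry–Esseen bounds for Hotelling's $T^2$-statistic via Stein's method, arXiv:2611.08074 (2026).

[18] W. Liu, Q.-M. Shao, A Cramér moderate deviation theorem for Hotelling's $T^2$-statistic with applications to global tests, The Annals of Statistics 41 (2013) 296–322.

[19] A. W. Marcus, D. A. Spielman, N. Srivastava, Interlacing families II: Mixed characteristic polynomials and the Kadison–Singer problem, Annals of Mathematics 182 (2015) 327–350.

[20] I. Pinelis, Extremal probabilistic problems and Hotelling's $T^2$ test under a symmetry condition, The Annals of Statistics 22 (1994) 357–368.

[21] I. Pinelis, An asymptotically Gaussian bound on the Rademacher tails, Electronic Journal of Probability 17 (2012), no. 35.

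[22] A. Prékopa, On logarithmic concave measures and functions, Acta Scientiarum Mathematicarum (Szeged) 34 (1973) 335–343.

[23] C. Stein, Approximate Computation of Expectations, Institute of Mathematical Statistics, Hayward, 1986.

[24] M. Talagrand, A new look at independence, The Annals of Probability 24 (1996) 1–34.
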